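# Multi-Agent Planning under Local LTL Specifications with Tight Bounds on Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely a team has to synchronize in order to meet individually assigned linear temporal logic tasks. The agents are finite deterministic transition systems that can stay in place. Plans are fixed in advance, synchronization involves the whole team, and action durations are positive but unknown. The cost of a plan is the number of phases into which its synchronizations cut it. We give two terminating and complete synthesis algorithms, whose guarantees depend on the graph that has an edge from agent $i$ to agent $j$ when a service of $j$ occurs negatively in the task of $i$. The first is within a factor of the optimum equal to the dichromatic number of this graph, so it is exact on acyclic graphs. The second is within a factor equal to the chromatic number, plus one phase, and takes polynomial time for fixed tasks. The same factors hold for the long-run reward per synchronization. For every graph, the first factor is the best possible for terminating algorithms, and the second is the best possible in polynomial time unless P = NP.

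*Keywords:* temporal logic, multi-agent planning, synchronization, approximation, undecidability.

## 1 Introduction

Robots that share a workspace affect each other's missions. One may need help to lift a load, and another may need its neighbor not to drill while it takes a measurement. When action durations are unpredictable, such requirements are enforced by making the robots wait for each other. Waiting is costly, so a planner should use it sparingly.

Tumova and Dimarogonas [1] formalized this setting with one linear temporal logic (LTL) task per agent. Their main result is that an event-triggered receding horizon algorithm meets all tasks, provided that two progress assumptions hold in each iteration. When they fail, the algorithm extends its horizons or backtracks over executed actions. The team synchronizes before every non-silent action, and hence infinitely often, even on instances that need no synchronization.

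The contribution of this paper is to replace that guarantee by an unconditional one that also bounds the amount of synchronization, and to show that the bounds are tight. Let $b^*$ be the least number of phases of any correct plan. Let $G$ be the graph of negative dependencies between the agents, with chromatic number $\chi$ and dichromatic number $\vec\chi$.

- One algorithm returns a correct plan with at most $\vec\chi\, b^*$ phases whenever a correct plan exists. For every $G$, no terminating algorithm achieves a smaller factor.
- Another returns a plan with at most $\chi b^*+1$ phases, in polynomial time for fixed tasks. For every $G$, no polynomial-time algorithm achieves a smaller factor unless P = NP.

Both algorithms decide whether finitely many synchronizations suffice. To cover the case where they do not, we prove the same tight factors for the long-run reward per synchronization. If every agent can move silently between any two of its states, the exponent in the running time of the second algorithm does not depend on the number of agents.

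The closest work besides [1] is [2], by the same authors. It gives an offline method that removes silent motion from the product automaton and synchronizes subsets of agents before transitions that depend on each other's services. It also treats motion specifications, which we do not. For a global formula, Kloetzer, Ding and Belta [3] reduce the synchronization along one given run, and note that exhaustive search minimizes it for that run. Synchronization is also added to precomputed optimal runs in [4]. Other works use closure properties of the specification [5], bounded asynchrony [6], or handshakes at collaborative actions [7]. To our knowledge, none of these methods comes with a guarantee relative to the least synchronization over all correct plans.

Several of our tools have precedents. Transition profiles come from Büchi complementation [8], the elimination of silent motion follows [2], and the schedule for long-run rewards is the usual one for mean payoff with a liveness condition [9]. Deciding unboundedness by two semi-decision procedures is an established technique, see e.g. [10]. Post's correspondence problem was used for a question about all interleavings of two words in [11], and its subword variant was studied in [12].

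Sec. 2 collects the preliminaries and Sec. 3 states the problem. Sec. 4 develops the algorithms. Sec. 5 proves their guarantees and the matching lower bounds. Sec. 6 gives examples and Sec. 7 concludes.

## 2 Preliminaries

The empty word is $\lambda$. For finite or infinite words, $v\sqsubseteq u$ means that $v$ is a *subword* of $u$, that is, $v$ is obtained by deleting letters from $u$. A letter is *transient* in $u$ if it occurs a finite, nonzero number of times.

We use LTL with the Boolean connectives and the operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$ and $\mathsf W$ (weak until) [13]. An occurrence of a proposition is *negative* if it lies under an odd number of negations after implications are expanded. If a proposition has no negative occurrence in $\phi$, then adding it to letters of a word preserves the satisfaction of $\phi$.

For a directed graph $G$ without loops, $\chi(G)$ is the least number of colors for its vertices such that no edge is monochromatic. The *dichromatic number* $\vec\chi(G)$ is the least number such that no directed cycle is monochromatic [14]. Cycles of length two count.

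We rely on the following results.

**(F1)** A formula $\phi$ translates into a Büchi automaton (BA) with $2^{O(|\phi|)}$ states [13]. A BA with $m$ states can be complemented with $2^{O(m^2)}$ states [8].

**(F2)** Every infinite sequence of finite words over a finite alphabet has an infinite subsequence that is nondecreasing for $\sqsubseteq$ [15]. Hence every subword-closed language is given by finitely many forbidden subwords. Such languages are therefore regular and can be enumerated.

**(F3)** Given a nondeterministic finite automaton with nonnegative integer transition costs, it is decidable whether the least cost of an accepting run is bounded over all accepted words [16].

**(F4)** Given pairs $(v_1,w_1),\dots,(v_m,w_m)$ of binary words, it is undecidable whether $v_{i_1}\cdots v_{i_l}=w_{i_1}\cdots w_{i_l}$ for some nonempty index sequence [17]. With a bound $l\le B$ given in unary, the problem is NP-complete [18, problem SR11].

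## 3 Problem Formulation and Approach

We use the model of [1], with one restriction: durations are strictly positive. With zero durations, an agent could start two actions at once, and its service set at that instant would be ambiguous.

**Agents.** Agent $i\in\{1,\dots,N\}$ is a finite deterministic transition system $\mathcal T_i$ with an initial state and a finite set $\Pi_i$ of *services*. The sets $\Pi_i$ are disjoint and their union is $\Pi$. Each action is either *silent* or labeled with a letter of $\Sigma_i=2^{\Pi_i}$. Every state has a silent self-loop, called a *stay*. The task of agent $i$ is an LTL formula $\phi_i$ over $\Pi$.

**Plans.** A *phase* is a tuple of nonempty paths, one in each $\mathcal T_i$, that are all finite or all infinite. The first action of each path is its *head* and the rest is its *tail*. The labels of the non-silent actions in the tail of agent $i$ form its *tail word* $u_i$.

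A *plan* is an infinite sequence of finite phases, or a finite sequence of phases of which exactly the last is infinite. The paths of each agent must join into a path from its initial state.

In an execution, each action takes an arbitrary positive time, and each agent runs through its path in a phase without pausing. The heads of a phase start together, at time $0$ for the first phase and otherwise as soon as all agents have finished the preceding phase. Thus a plan with $b$ phases has $b-1$ synchronizations.

These are the traces and compatible synchronization sequences of [1], cut at the synchronization requests. A request made before an agent's first action is accommodated by prefixing a stay.

**Specifications.** The *local word* of agent $i$ has one letter for each of its non-silent actions. This letter consists of the services of all actions that start at the same instant. A plan is a *solution* if every agent performs infinitely many non-silent actions and, for all durations, the local word of every agent $i$ satisfies $\phi_i$.

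**Costs.** Let $b^*\in\mathbb N\cup\{\infty\}$ be the least number of phases of a solution.

For recurrent collaboration $b^*$ may be infinite, so we also use a rate. A given function $g$ assigns a nonnegative integer reward to each service. The reward of a finite word or phase is the sum over all services provided in it. The *yield* of a plan with infinitely many phases is
$$\liminf_{m\to\infty}\frac1m\sum_{l=1}^m g(\text{phase } l).$$
Let $y^*$ be the supremum of the yields of solutions. For instance, rewarding one delivery service makes the yield the number of deliveries per synchronization.

**Problem 1.** Decide whether a solution exists. If so, find one with as few phases as possible, and one with as large a yield as possible.

A plan is *ultimately periodic* if its sequence of phases is ultimately periodic, or if it has a last phase whose paths are. Such a plan has a finite description.

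**Remark 1.** Allowing subsets of agents to synchronize, as in [2], does not lower the least number of synchronization events. Take such a solution with $c<\infty$ events and execute it with unit durations. Open a phase at time $0$ and at every instant at which an event occurs, giving a stay as head to each agent that starts no action then. This plan has at most $c+1$ phases. Each of its executions is an execution of the original one, with the inserted stays and waits absorbed into the preceding actions or the initial wait. So it is a solution.

**Definition 1 (Interference graph).** The graph $G$ on the agents has an edge $(i,j)$, for $i\ne j$, if a service of $j$ has a negative occurrence in $\phi_i$. We write $J_i=\{j:(i,j)\in G\}$, $\chi=\chi(G)$ and $\vec\chi=\vec\chi(G)$.

Requests for help, in which the other agent's services occur only positively, create no edges.

Our approach is to optimize exactly over plans built from restricted phases. Within a phase, an agent can see any subword of another agent's tail word. Shortening a tail word therefore never harms the other agents, which allows a finite search when the agents can be treated in a suitable order. A coloring of $G$ shows that the restriction loses only a bounded factor.

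## 4 Problem Solution

### 4.1 Views

Let $u$ be a word over $\Sigma_i$, and let $w_j$ be a word over $\Sigma_j$ for each $j\in J_i$. An *overlay* of $u$ with $(w_j)$ is obtained as follows. For each $j$, choose an increasing sequence of positions of $u$, one for each letter of $w_j$, and unite these letters with the letters at those positions.

**Definition 2 (View).** A *view* of agent $i$ in a phase is a word $\sigma_i o$, where $o$ is an overlay of $u_i$ with subwords $w_j\sqsubseteq u_j$, $j\in J_i$. Here $\sigma_i=\lambda$ if the head of $i$ is silent. Otherwise $\sigma_i$ is the single letter consisting of the services of all heads. A *view of a plan* is a concatenation of views, one for each phase.

**Lemma 1.** A plan in which every agent performs infinitely many non-silent actions is a solution if and only if, for each $i$, all views of the plan by agent $i$ satisfy $\phi_i$.

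*Proof.* Since durations are positive, a tail action starts strictly after the heads of its phase and strictly before those of the next phase. The coincidences between the tails of two agents form an order-preserving partial matching. Hence a local word of $i$ is a view of the plan, possibly with added services of agents outside $J_i\cup\{i\}$. These additions preserve $\phi_i$.

Conversely, every view is a local word. Start phase $m$ at time $m-1$. Give the tail actions of $i$ increasing start times in $(m-1,m)$, or increasing times tending to infinity if the phase is infinite. For each $j\ne i$, give the actions used in the overlay the times of their partners. Place the other tail actions of $j$ in order in the intervening gaps, avoiding the times of $i$. The differences between consecutive start times are the required durations. ∎

### 4.2 Separating the Agents

Call an agent *transient* in a phase if its tail word has a transient letter. In a finite phase, this just means that the tail word is nonempty.

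**Definition 3.** A phase is *acyclic* if its transient agents induce an acyclic subgraph of $G$. It is *free* if there is no edge $(i,j)$ such that $u_i\neq\lambda$ and $j$ is transient.

**Lemma 2.** Suppose there is a solution with $b\le\infty$ phases. Then:

(a) there is a solution with infinitely many phases;

(b) there is a solution with at most $\vec\chi b$ phases, all acyclic;

(c) there is a solution with at most $\chi b+1$ phases, all free.

If the given solution has infinitely many phases and yield $y$, those in (b) and (c) have yield at least $y/\vec\chi$ and $y/\chi$, respectively.

*Proof.* To *cut* a phase, factor every tail into the same number of possibly empty pieces. The first pieces, with the old heads, form a phase. Each later tuple of pieces forms a phase whose heads are stays. A concatenation of views of the new phases is a view of the old one. By Lemma 1, cutting preserves solutions. Cutting an infinite phase into infinitely many finite ones proves (a).

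Let $V_1,\dots,V_d$ partition the agents. Cut a finite phase into $d$ phases, with the whole tail of each $i\in V_h$ in piece $h$. In an infinite phase, an agent $i\in V_h$ with $h<d$ puts into piece $h$ a finite prefix of its tail that contains all occurrences of its transient letters. Everything else goes into piece $d$. In both cases, the transient agents of piece $h$ belong to $V_h$.

For (b), use $\vec\chi$ acyclic classes. For (c), use $\chi$ independent classes, and add an empty last class when cutting the infinite phase, so that its last piece has no transient agent.

When all phases are finite, the first $m$ new phases earn at least as much as the first $\lfloor m/d\rfloor$ old ones. This gives the claims on the yield. ∎

### 4.3 Types of Phases

A *zone* of $\mathcal T_i$ is a strongly connected component of its graph of silent transitions. We give each $\mathcal T_i$ a fresh initial state with the same outgoing transitions as the old one. This changes no action sequence, and the new state is a zone by itself. It is never revisited, so it needs no stay.

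Let $\mathcal B_i$ be a BA for $\neg\phi_i$ with state set $Q_i$. The *profile* of a finite word $w$ is the set of triples $(p,f,q)\in Q_i\times\{0,1\}\times Q_i$ such that $\mathcal B_i$ has a run on $w$ from $p$ to $q$, where $f=1$ exactly if some transition of the run enters an accepting state. A deterministic automaton with $2^{2|Q_i|^2}$ states computes profiles.

**Definition 4 (Types).** A *finite type* is a tuple $\theta=(z_i,z_i',e_i,P_i)_{i\le N}$, where $z_i,z_i'$ are zones, $e_i\in\{0,1\}$, and $P_i$ is a set of triples. A finite phase *fits* $\theta$ if, for each $i$:

- its path leads from $z_i$ to $z_i'$, and contains a non-silent action if $e_i=1$;
- the profile of every view of $i$ is contained in $P_i$.

A *terminal type* is a tuple $\eta=(z_i,X_i)_{i\le N}$ with $X_i\subseteq Q_i$. An infinite phase *fits* $\eta$ if, for each $i$:

- its path starts in $z_i$ and has infinitely many non-silent actions;
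- no view of $i$ is accepted by $\mathcal B_i$ from a state of $X_i$.

Consider a sequence $\theta_1\theta_2\cdots$ or $\theta_1\cdots\theta_{b-1}\eta$ that starts in the initial zones and in which each type starts in the zones where its predecessor ends. An *$i$-thread* is a sequence of triples $(q_{m-1},f_m,q_m)$, the $m$-th taken from the set $P_i$ of $\theta_m$, where $q_0$ is the initial state of $\mathcal B_i$.

The finite sequence is *safe* if each $X_i$ is the set of end states of $i$-threads of length $b-1$. The infinite sequence is *safe* if, for each $i$, we have $e_i=1$ infinitely often and no $i$-thread has $f_m=1$ infinitely often.

**Lemma 3.** The phases of every solution fit the members of a safe sequence. Conversely, phases that fit the members of a safe sequence form a solution after silent paths are appended to their tails.

*Proof.* Given a solution, record the zones of each finite phase and whether each path has a non-silent action. Let $P_i$ be the union of the profiles of the views of $i$. Views of different phases can be chosen independently, so every thread comes from a run of $\mathcal B_i$ on a concatenation of views. By Lemma 1, no view of the plan is accepted by $\mathcal B_i$. Hence no thread has $f_m=1$ infinitely often, and no view of a last phase is accepted from the end of a thread.

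Conversely, each path ends in the zone where the next one starts, so a silent path joins them. Appending it changes no view. Every agent performs infinitely many non-silent actions. An accepting run of $\mathcal B_i$ on a view of the plan would give either a thread with $f_m=1$ infinitely often, or a view of the last phase accepted from $X_i$. Both are excluded, so Lemma 1 applies. ∎

### 4.4 Finding Phases of a Given Type

Fix a type and the labels of the heads, treating "silent" as a label. This fixes each $\sigma_i$. Let $U_i$ be the set of tail words of those paths of $\mathcal T_i$ that have the given head label and meet the first condition on $i$ in Definition 4. Eliminating silent transitions gives an automaton for $U_i$ of size polynomial in $\mathcal T_i$, and paths can be recovered from its runs.

An overlay $o$ is *bad* if $\sigma_i o$ violates the second condition. The bad overlays form a regular or $\omega$-regular language. We say that $u$ *resists* $(v_j)_{j\in J_i}$ if $u$ has no bad overlay with subwords of the $v_j$. We use three observations.

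**(O1)** Words $u_1,\dots,u_N$ are the tail words of a fitting phase with the given head labels if and only if each $u_i$ belongs to $U_i$ and resists $(u_j)_{j\in J_i}$.

**(O2)** If $u$ resists $(v_j)$ and $v_j'\sqsubseteq v_j$ for all $j$, then $u$ resists $(v_j')$.

**(O3)** If the $v_j$ are finite or ultimately periodic, an automaton for the words that resist them can be computed. Indeed, an automaton can guess an overlay, track a position in each $v_j$, and check that the overlay is bad. We then complement it.

For nonempty $Z\subseteq\Sigma_j$, let $\zeta(Z)$ be an infinite word that lists the letters of $Z$ cyclically. Every word over $Z$ is a subword of $\zeta(Z)$. If an infinite word $u$ has letter set $Z$ and no transient letter, then also $\zeta(Z)\sqsubseteq u$.

**Lemma 4.** From a finite automaton or a BA for a language $L$, one can compute a finite *basis*: a set of finite or ultimately periodic words of $L$ such that every word of $L$ has a subword in the set.

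*Proof.* Let the automaton have $m$ states. For finite words, take the words of $L$ of length less than $m$. Removing cycles from an accepting run proves the claim.

For infinite words, take all $vw^\omega\in L$ with $|v|<m$ and $1\le|w|\le m$. Given an accepting run on $u$, choose two visits to the same accepting state after all occurrences of transient letters of $u$. Reduce the run up to the first visit to a simple path, labeled $v$. Reduce the run between the visits to a simple cycle through that state, labeled $w$. All letters of $w$ occur infinitely often in $u$, so $vw^\omega\sqsubseteq u$. ∎

**Lemma 5.** Given a finite type and an integer $m\geq 0$, one can find a fitting acyclic phase of reward at least $m$, or determine that none exists. Given a terminal type, one can find a fitting phase with ultimately periodic paths, or determine that no acyclic phase fits.

*Proof.* Enumerate the head labels and the sets $I$ of agents that induce acyclic subgraphs.

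- For a finite type, also enumerate numbers $m_i\le m$ whose sum, together with the reward of the heads, is at least $m$. Restrict $U_i$ to words of reward at least $m_i$, and put $v_j=\lambda$ for $j\notin I$.
- For a terminal type, enumerate nonempty sets $Z_j\subseteq\Sigma_j$ and put $v_j=\zeta(Z_j)$, for $j\notin I$.

Order $I$ so that $j$ precedes $i$ for each edge $(i,j)$ inside $I$. For each $i\in I$ in turn, the words $v_j$, $j\in J_i$, are already defined. By (O3) and Lemma 4, compute a basis of the words of $U_i$ that resist them, and branch over its elements to choose $u_i=v_i$. Finally, for each $i\notin I$, look for $u_i\in U_i$ with $u_i\sqsubseteq v_i$ that resists $(v_j)_{j\in J_i}$. This last step is an emptiness test.

The search is finite. On a successful branch $u_j\sqsubseteq v_j$ for all $j$, so (O2) and (O1) give a fitting phase. For a finite type, this phase is acyclic and has reward at least $m$.

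Now let an acyclic phase with tail words $u_i^\circ$ meet the requirements. Take its head labels and its set $I$ of transient agents. Take $m_i=\min(m,g(u_i^\circ))$, or let $Z_j$ be the letter set of $u_j^\circ$, as appropriate. For $j\notin I$, the words $v_j$ and $u_j^\circ$ are subwords of each other.

We maintain $v_j\sqsubseteq u_j^\circ$ for all defined $v_j$. When $i\in I$ is treated, $u_i^\circ$ resists $(v_j)$ by (O2), so the basis contains a subword of $u_i^\circ$. Choose that subword. For $i\notin I$, the word $u_i^\circ$ itself passes the last test. So this branch succeeds. ∎

Let $W_{\rm ac}(\theta)$ be the supremum of the rewards of acyclic phases that fit $\theta$, with value $-\infty$ if there is none. Define $W_{\rm fr}(\theta)$ in the same way for free phases.

**Lemma 6.** $W_{\rm ac}(\theta)$ is computable.

*Proof.* If the value is not $+\infty$, we find it by applying Lemma 5 with $m=0,1,2,\dots$ until the answer is negative. It suffices to run in parallel a procedure that halts exactly when the value is $+\infty$.

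A *candidate* consists of head labels, a set $I$ that induces an acyclic subgraph, an agent $a$, and nonempty subword-closed languages $D_i\subseteq\Sigma_i^*$ with $D_i=\{\lambda\}$ for $i\notin I$. Candidates can be enumerated by (F2).

Let $c_i(u)$ be the least value of $\sum_{j\in J_i}|w_j|$ over all bad overlays of $u$ with words $w_j\in D_j$, and let it be $\infty$ if there is no such overlay. For $i=a$, replace $c_i(u)$ by $\min(c_i(u),g(u))$. Call the candidate a *certificate* if
$$\sup\{c_i(u):u\in U_i\cap D_i\}=\infty\quad\text{for all } i.\tag{1}$$

Condition (1) is decidable. The function $c_i$ is computed by an automaton with costs that guesses the overlay, checks that it is bad and that $w_j\in D_j$, and pays one unit per overlaid letter. For $i=a$, take its union with a one-state automaton that computes $g$. If some word of $U_i\cap D_i$ is rejected, (1) holds for $i$. Otherwise, restrict the automaton to $U_i\cap D_i$ and apply (F3).

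Suppose that a certificate exists, and fix $m$. For $i\notin I$, put $u_i=\lambda$. By (1), this word belongs to $U_i$ and is not bad, and it is its own only overlay. Treat $I$ in the order used in Lemma 5, choosing $u_i\in U_i\cap D_i$ with
$$c_i(u_i)>\max\Big(m,\sum_{j\in J_i}|u_j|\Big).$$
Subwords of the $u_j$ belong to $D_j$ and have total length at most $\sum_j|u_j|$. Hence $u_i$ resists $(u_j)$. Condition (1) forces $a\in I$, so $g(u_a)>m$. By (O1), $W_{\rm ac}(\theta)=\infty$.

Conversely, take fitting acyclic phases with tail words $u_i^l$, $l=1,2,\dots$, whose rewards tend to infinity. Pass to a subsequence on which the head labels and the set $I$ of transient agents are constant, and $g(u_a^l)\to\infty$ for one agent $a$. By (F2), we may also assume $u_i^l\sqsubseteq u_i^{l+1}$ for all $i$ and $l$. Let $D_i$ be the set of all subwords of the words $u_i^l$.

Fix $m$. For large $l$, every word of length at most $m$ in any $D_j$ is a subword of $u_j^l$, and $g(u_a^l)>m$. Since $u_i^l$ resists $(u_j^l)$, we get $c_i(u_i^l)>m$ for every $i$. Thus (1) holds. ∎

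For free phases no branching over bases is needed. Let $k=|\Pi|+\sum_i|\phi_i|$, and let $n$ be the total size of the transition systems and of $g$.

**Lemma 7.** In time $2^{2^{O(k)}}n^{O(1)}$ one can compute $W_{\rm fr}(\theta)$. If it is not $-\infty$, one also obtains a fitting phase, of maximal reward when the value is finite. In the same time, given a terminal type, one can find a fitting phase with ultimately periodic paths, or determine that no free phase fits.

*Proof.* For a finite type, enumerate the head labels and the independent sets $I$, and require $u_i=\lambda$ for $i\notin I$. This covers exactly the free finite phases. The only overlay of $u_i$ with subwords of the $u_j$ is now $u_i$ itself. Each agent therefore maximizes its reward separately, in the product of the automaton for $U_i$ with the profile automaton.

Remove the states of this product that lie on no accepting path. The maximum is infinite exactly if a transition of positive reward lies on a cycle, and repeating that cycle gives arbitrarily large rewards. Otherwise it is found by a longest path computation on the strongly connected components.

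For a terminal type, enumerate the head labels and nonempty sets $Z_j\subseteq\Sigma_j$ for all $j$. For each $i$, look for $u_i\in U_i\cap Z_i^\omega$ that resists $(\zeta(Z_j))_{j\in J_i}$. Any such words give a fitting phase, by (O2) and (O1). In a free infinite phase no $j\in J_i$ is transient, so its tail words pass these tests when each $Z_j$ is the letter set of $u_j$.

The non-resisting words are accepted by a BA with $O(|Q_i|)$ states, which guesses the overlaid letters from the sets $Z_j$. By (F1), all enumerations, and all automata other than those for the $U_i$, have size $2^{2^{O(k)}}$. ∎

### 4.5 Assembling a Plan

The finite safe sequences correspond to paths in a graph $\mathcal D$ whose vertices are the terminal types. The initial vertex consists of the initial zones and the singletons of the initial automaton states. A finite type $\theta$ labels an edge from $(z_i,X_i)_i$ to $(z_i',X_i')_i$ when its zones agree with these and each $X_i'$ is the image of $X_i$ under $P_i$.

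The infinite safe sequences are accepted by a BA $\mathcal H$ over the finite types. For each $i$, a BA with $2|Q_i|$ states can guess a thread with $f_m=1$ infinitely often. We complement these automata, intersect them, and add the conditions on the zones and on the $e_i$.

**Algorithm 1.** The parameter is a class of phases, *acyclic* or *free*.

1. Apply Lemmas 5 and 6, or Lemma 7, to every type. Call a type *available* if a fitting phase was found. Delete from $\mathcal D$ and $\mathcal H$ the transitions with unavailable labels. Give each remaining transition of $\mathcal H$ the weight $W_{\rm ac}(\theta)$ or $W_{\rm fr}(\theta)$ of its label.
2. Look for a shortest path in $\mathcal D$ from the initial vertex to an available terminal type. If there is none, look for an accepting lasso in $\mathcal H$. If there is none either, report that no solution exists and stop.
3. Replace the types by their fitting phases and join these as in Lemma 3. Return the resulting plan.
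4. Call a strongly connected component of $\mathcal H$ *useful* if it is reachable and has a cycle through an accepting state. Return the largest mean weight $y$ of a cycle in a useful component. Here $y=\infty$ if such a component contains a transition of infinite weight.

## 5 Solution Analysis and Discussion

### 5.1 Guarantees

Let $\kappa$ be the product, over all agents, of the numbers of zones of the given transition systems.

**Theorem 1.** Both versions of Algorithm 1 terminate on every instance and decide whether a solution exists. If one does, they return an ultimately periodic solution with $b\le\infty$ phases and a value $y\le y^*$. A solution of yield at least $y$ can be generated effectively, phase by phase. Moreover:

(i) With acyclic phases, $b\le\vec\chi\, b^*$ and $y\ge y^*/\vec\chi$.

(ii) With free phases, $b\le\chi b^*+1$ and $y\ge y^*/\chi$. If $G$ has no edges, $b=b^*$. The running time is $2^{2^{O(k)}}(\kappa n)^{O(1)}$, which is polynomial for fixed tasks and services.

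In particular, both versions decide whether $b^*$ is finite, and the first computes $b^*$ and $y^*$ exactly when $G$ is acyclic.

*Proof.* Termination follows from Lemmas 5–7. Every returned plan is a solution by Lemma 3.

If a solution exists, Lemma 2 turns one with $b^*$ phases into a solution whose phases lie in the chosen class and whose number of phases obeys the stated bound. By Lemma 3, these phases fit a safe sequence, and its types are available. Hence step 2 succeeds, and it finds a sequence that is no longer. If $G$ has no edges, every phase is free and no cutting is needed.

By Lemma 2(a), $\mathcal H$ has a useful component. Take any solution with infinitely many phases, cut it as in Lemma 2, and consider an accepting run of $\mathcal H$ on its types. The run eventually stays in one useful component, and the reward of each phase is at most the weight of its transition. If $y$ is finite, a walk of length $m$ in this component decomposes into cycles and a path of bounded length, so its weight is at most $ym+O(1)$. The cut solution therefore has yield at most $y$. Lemma 2 now gives $y\ge y^*/\vec\chi$ or $y\ge y^*/\chi$.

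To attain a finite $y$, go to a cycle of mean $y$ in a useful component. For $m=1,2,\dots$, traverse it $m$ times and then make a fixed detour through an accepting state. On the cycle, use phases of maximal reward. The run is accepting and the detours have vanishing frequency, so the resulting solution has yield at least $y$.

If $y=\infty$, repeat a closed walk through an accepting state and a transition of infinite weight. At the $m$-th passage of that transition, use a phase of reward at least $m$. The yield is infinite. In both cases $y\le y^*$.

Finally, $N\le k$, so the fresh initial states multiply $\kappa$ by at most $2^k$. The number of types and the sizes of $\mathcal D$ and $\mathcal H$ are at most $2^{2^{O(k)}}\kappa^{O(1)}$. Maximum cycle means are computable in polynomial time [19]. Together with Lemma 7 and $\kappa\le n^N$, this proves the time bound. ∎

### 5.2 Tightness

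Fix a directed graph $G$ without loops on $N\ge2$ vertices. We construct tasks, depending only on $G$, under which agents that work in the same phase must compare their words.

**Transition systems.** A word $x$ over $\{1,2\}\times\{0,1\}$ has two *tracks* $x^1$ and $x^2$. The track $x^t$ lists the bits $\beta$ of the letters $(t,\beta)$ of $x$. We call $x$ *balanced* if $x^1=x^2$. Let $R$ be a nonempty language of such words, given by a finite automaton, and let $K\in\{1,2,\dots,\infty\}$.

Agent $i$ has the services
$$\mathit{gate}_i,\quad \mathit{done}_i,\quad \mathit{reset}_i,\quad \mathit{mark}_{i,h},\quad \mathit{bit}_{i,h,t,\beta},$$
for $h\le N$, $t\in\{1,2\}$ and $\beta\in\{0,1\}$. Each non-silent action provides one service.

*Segment $h$ carrying $x\in R$* consists of $\mathit{mark}_{i,h}$, followed by $\mathit{bit}_{i,h,t,\beta}$ for each successive letter $(t,\beta)$ of $x$. A *round* consists of $\mathit{gate}_i$ followed by segments $1,\dots,N$, which may carry different words.

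The system $\mathcal T_i$ generates $K$ rounds, followed by $\mathit{done}_i$ forever if $K$ is finite. It is built from copies of the automaton for $R$, with a loop if $K=\infty$. Giving each transition its own action makes it deterministic. We keep only the reachable states, and add to each a stay and a $\mathit{reset}_i$ transition to the initial state. Thus $\mathcal T_i$ is strongly connected, as [1] assumes.

**Tasks.** A *test* of agent $i$ consists of an agent $j\in J_i$, segment numbers $h,h'$ and tracks $t,t'$. Write $p_\beta=\mathit{bit}_{i,h,t,\beta}$, $q_\beta=\mathit{bit}_{j,h',t',\beta}$ and $q=q_0\vee q_1$. The formula of the test is
$$\psi=\mathit{mark}_{i,h}\wedge q\wedge(\xi\,\mathsf W\,\mathit{gate}_i),$$
where
$$\xi=\bigwedge_{\beta\in\{0,1\}}\Big(q_\beta\to\mathsf X\big((\neg q\wedge\neg p_\beta)\,\mathsf W\,(\mathit{gate}_i\vee(q\wedge p_\beta))\big)\Big).$$
The task of agent $i$ is
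$$\phi_i=\mathsf G\neg\mathit{reset}_i\;\wedge\;\mathsf{GF}(\mathit{gate}_i\vee\mathit{done}_i)\;\wedge\;\mathsf G\Big(\mathit{gate}_i\to\bigwedge_{j}\mathit{gate}_j\Big)\;\wedge\bigwedge_{\text{tests of }i}\mathsf G\neg\psi .$$
The interference graph of these tasks is exactly $G$. The service $\mathit{gate}_1$ has reward $1$ and all others have reward $0$. We denote this instance by $\mathcal I(R,K)$.

Call a plan *aligned* if every agent completes $K$ rounds without a reset and, in each round, the gates of all agents are the heads of one phase. Every solution is aligned. The first two conjuncts of $\phi_i$ force the rounds to be completed. The third, applied to the view in which nothing is overlaid, forces each gate to be a head and all other heads of that phase to be gates.

**Lemma 8.** Fix an aligned plan, a round, and a test of agent $i$. Let $x$ and $x'$ be the words carried in this round by segment $h$ of $i$ and segment $h'$ of $j$.

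(a) If $x'^{\,t'}\sqsubseteq x^t$, then $\psi$ is false at this round's $\mathit{mark}_{i,h}$ in every view of the plan.

(b) If $x'^{\,t'}\not\sqsubseteq x^t$ and both segments lie in the tails of one phase, then $\psi$ is true at that marker in some view of the plan.

*Proof.* Consider the window of positions from the marker to the end of the round. For the last round, the window is infinite. The occurrences of $p_0,p_1$ in it spell $x^t$. By alignment, the occurrences of $q_0,q_1$ spell a subword $\beta_1\cdots\beta_r$ of $x'^{\,t'}$, at positions $l_1<\dots<l_r$.

The formula $\psi$ holds at the marker exactly if the following three conditions hold:

- $r\ge1$ and $l_1$ is the position of the marker;
- for $s<r$, position $l_{s+1}$ is the first after $l_s$ that contains $p_{\beta_s}$;
- no position of the window after $l_r$ contains $p_{\beta_r}$.

These conditions say that the leftmost embedding of $\beta_1\cdots\beta_r$ into $x^t$ fails at the last letter. Then $x'^{\,t'}\not\sqsubseteq x^t$, which proves (a).

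For (b), take the shortest prefix $\beta_1\cdots\beta_r$ of $x'^{\,t'}$ that is not a subword of $x^t$. Overlay $q_{\beta_1}$ on the marker. For $s<r$, overlay $q_{\beta_{s+1}}$ on the position to which the leftmost embedding sends $\beta_s$. Overlay nothing else. The segment of $j$ contains no head, so no other $q$ appears in the window. The three conditions hold. ∎

**Lemma 9.** The instance $\mathcal I(R,K)$ has a solution. Moreover:

(a) If $R$ contains a balanced word, then $b^*=K$ for finite $K$, and $y^*=1$ for $K=\infty$.

(b) If $R$ contains no balanced word, every round of every solution takes at least $\vec\chi$ phases.

(c) If, in addition to the hypothesis of (b), all tracks of all words in $R$ have the same length, every round takes at least $\chi$ phases.

*Proof.* Give each round $N$ phases. The heads of the first are the gates, and the other heads are stays. Agent $i$ performs all its segments in the $i$-th of these phases. If $K$ is finite, add a last phase for the $\mathit{done}$ actions. No view then contains another agent's $\mathit{bit}$ service, so this plan is a solution.

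(a) Let every segment carry the same balanced word, and use one phase per round, with the $\mathit{done}$ actions included in the last one. By Lemma 8(a), this is a solution. It is optimal because a phase contains at most one gate of agent $1$.

(b) Suppose that a round of a solution takes $\nu$ phases. Since $\vec\chi\le\chi\le N$, we may assume $\nu\le N$. Besides its gate, each agent has $\nu-1<N$ heads in this round. So one of its $N$ segments, together with the silent actions inside it, contains no head. That segment lies in the tail of one phase. Color agent $i$ with this phase, and let $x_i\in R$ be the word that the segment carries.

By Lemmas 8(b) and 1, every monochromatic edge $(i,j)$ satisfies
$$x_j^{t'}\sqsubseteq x_i^{t}\quad\text{for all } t,t'\in\{1,2\}.\tag{2}$$
Following a monochromatic directed cycle through $i$ gives both $x_i^1\sqsubseteq x_i^2$ and $x_i^2\sqsubseteq x_i^1$. Then $x_i$ is balanced, contrary to the hypothesis. So no directed cycle is monochromatic, and $\nu\ge\vec\chi$.

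(c) When all tracks have the same length, (2) for a single edge already gives $x_i^1=x_j^1=x_i^2$. So no edge is monochromatic, and $\nu\ge\chi$. ∎

**Theorem 2.** For every directed graph $G$ without loops on $N\ge2$ vertices, there are fixed tasks with interference graph $G$, and fixed rewards, for which the following holds. The input consists of strongly connected transition systems for which a solution exists, and $K\ge1$ is any fixed integer.

(i) If $\vec\chi\ge2$, no algorithm distinguishes $b^*=K$ from $b^*\ge\vec\chi K$, and none distinguishes $y^*=1$ from $y^*\le1/\vec\chi$.

(ii) If $\chi\ge2$ and P ≠ NP, no polynomial-time algorithm distinguishes $b^*=K$ from $b^*\ge\chi K$, and none distinguishes $y^*=1$ from $y^*\le1/\chi$.

*Proof.* Given pairs $(v_l,w_l)$ as in (F4), encode each as the word that writes $v_l$ on track $1$ and then $w_l$ on track $2$. Let $R$ consist of the nonempty concatenations of these codes. It contains a balanced word exactly if the pairs have a match.

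If every round takes at least $\nu$ phases, then $b^*\ge\nu K$ in $\mathcal I(R,K)$ and $y^*\le1/\nu$ in $\mathcal I(R,\infty)$. Lemma 9(a,b) and (F4) therefore prove (i).

For (ii), take an instance with a unary bound $B$, and let $M$ be the greatest length of its words. For $0\le m\le BM$, let $R_m$ consist of the concatenations of between $1$ and $B$ codes in which both tracks have length $m$. An automaton for $R_m$ needs three counters of polynomial range, so it can be built in polynomial time. A match with at most $B$ pairs exists exactly if some $R_m$ contains a balanced word. By Lemma 9(a,c), applying either distinguishing algorithm to the instances built from the nonempty languages $R_m$ would decide this in polynomial time. ∎

Theorem 2 shows that neither factor in Theorem 1 can be lowered for any graph. (A factor equal to $1$ trivially cannot.) Indeed, suppose an algorithm always returns an ultimately periodic solution with $b\le\rho b^*+C$, where $1\le\rho<\vec\chi$ and $C$ is a constant. Choose $K$ with $\rho K+C<\vec\chi K$. Counting the phases of the returned plan then separates the two cases of (i). A returned value $y\in[y^*/\rho,\,y^*]$ would separate the two cases for the yield. The same argument applies to $\chi$ and polynomial time.

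In particular, the graphs on which the optimum is computable for all tasks are exactly the acyclic ones.

## 6 Examples

**Unnecessary synchronization.** Consider two one-state agents with the tasks
$$\phi_1=\mathsf{GF}(\mathit{scan}\wedge\neg\mathit{drill}),\qquad \phi_2=\mathsf F\,\mathit{drill}\wedge\mathsf{GF}\,\mathit{rest},$$
where $\mathit{scan}$ is a service of agent 1 and the other two are services of agent 2. If agent 1 scans forever, and agent 2 drills once and then rests, both tasks hold for all durations. So $b^*=1$. The graph is acyclic, and by Theorem 1(i) Algorithm 1 returns a plan without synchronization.

The algorithm of [1] synchronizes infinitely often here. So does the rule of [2], which synchronizes before automaton transitions that are sensitive to another agent's service. Indeed, every accepting run for $\phi_1$ has infinitely many such transitions, since otherwise $\mathit{drill}$ could be added to all late letters of an accepted word.

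**The warehouse of [1].** The three tasks in that example contain no negation, so $G$ has no edges. Motion is silent and services are provided on self-loops, so $\kappa=1$. By Theorem 1(ii), both $b^*$ and $y^*$ are computed exactly, without forming the product of the three transition systems, which has $144^3$ states.

**A hierarchy of priorities.** Suppose that $(i,j)$ is an edge exactly when $i>j$, so that each agent may have to avoid those of higher priority. Then $\vec\chi=1$ and $\chi=N$. The optimum is computable, but for suitable fixed tasks no polynomial-time algorithm achieves a factor below $N$ unless P = NP.

## 7 Summary and Future Work

We have given complete algorithms for planning under local LTL tasks and determined, for every interference graph, how closely the least amount of synchronization can be approximated. The best factor for terminating algorithms is the dichromatic number. For fixed tasks, the best factor in polynomial time is the chromatic number, unless P = NP.

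For the acyclic version of Algorithm 1 we have proved termination but no time bound, and the complexity of exact optimization on acyclic graphs remains open. We have not determined for which graphs the extra phase in Theorem 1(ii) is needed. Other directions are plans that react to observed durations, and costs that charge a synchronization by its number of participants.

## References

[1] J. Tumova and D. V. Dimarogonas. Multi-agent planning under local LTL specifications and event-based synchronization. *Automatica*, 70, 2016. arXiv:1610.08380.

[2] J. Tumova and D. V. Dimarogonas. Decomposition of multi-agent planning under distributed motion and task LTL specifications. *IEEE CDC*, 2015. arXiv:1610.08379.

[3] M. Kloetzer, X. C. Ding, and C. Belta. Multi-robot deployment from LTL specifications with reduced communication. *IEEE CDC-ECC*, 2011. arXiv:1108.3240.

[4] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus. Optimality and robustness in multi-robot path planning with temporal logic constraints. *International Journal of Robotics Research*, 32(8), 2013.

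[5] Y. Chen, X. C. Ding, and C. Belta. Synthesis of distributed control and communication schemes from global LTL specifications. arXiv:1109.1251, 2011.

[6] Y. E. Sahin, P. Nilsson, and N. Ozay. Multirobot coordination with counting temporal logics. arXiv:1810.13087, 2018.

[7] Efficient coordination and synchronization of multi-robot systems under recurring linear temporal logic. arXiv:2502.16531, 2025.

[8] A. P. Sistla, M. Y. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science*, 49, 1987.

[9] K. Chatterjee, T. A. Henzinger, and M. Jurdziński. Mean-payoff parity games. *LICS*, 2005.

[10] A. Anand, S. Schmitz, L. Schütze, and G. Zetzsche. Verifying unboundedness via amalgamation. arXiv:2405.10296, 2024.

[11] A. Bouajjani, C. Enea, R. Guerraoui, and J. Hamza. On verifying causal consistency. *POPL*, 2017. arXiv:1611.00580.

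[12] P. Chambart and Ph. Schnoebelen. Post embedding problem is not primitive recursive, with applications to channel systems. *FSTTCS*, 2007.

[13] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[14] V. Neumann-Lara. The dichromatic number of a digraph. *Journal of Combinatorial Theory, Series B*, 33, 1982.

[15] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2, 1952.

[16] K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *Journal of Computer and System Sciences*, 24, 1982.

[17] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society*, 52, 1946.

[18] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[19] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23, 1978.
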